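\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\clip}{clip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\phiin}{\phi_{\mathrm{in}}}

\begin{document}
\title{Containers for Expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every connected subgraph of a graph lies in a connected component, and the components have total volume $\vol(V)$. We show that a version of this statement holds with ``expanding'' in place of ``connected''. For all $\alpha,\delta>0$, every weighted graph has a family of induced expanders of total volume $O_{\alpha,\delta}(\vol(V))$ such that \emph{every} set of inside conductance at least $\alpha$ has all but a $\delta$ fraction of its volume in a single member of the family. There can be exponentially many such sets, of all sizes and overlapping heavily. We assume nothing about the graph, and no constant depends on its size.

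For fixed $\delta$ the members of the family have inside conductance $e^{-O(1/\alpha)}$, which is optimal. More generally, for clusters with inside spectral gap $\lambda$ and outside conductance $\eps$, both parameters are preserved up to factors that depend only on $\eps/\lambda$ and $\delta$. For unweighted graphs and fixed $\alpha,\delta$, we also construct a family of linear total volume in polynomial time, with worse constants.

The main lemma shows that any distribution on expanders can be reweighted, at a controlled cost in entropy, so that its average is itself an expander.
\end{abstract}

\section{Introduction}

A clustering is meant to be a short description of the well-connected parts of a graph. This paper asks whether every graph has such a description.

Let $G$ be an undirected graph on a set $V$ of $n$ vertices, with edge weights $w(u,v)\ge0$, no loops, and positive degrees $w(v)=\sum_u w(u,v)$. Write $\vol(S)=\sum_{v\in S}w(v)$ and $w(S,S')=\sum_{u\in S,v\in S'}w(u,v)$. The \emph{outside} and \emph{inside conductance} of a nonempty set $P$ are
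\[
\phi(P)=\frac{w(P,V\setminus P)}{\vol(P)},\qquad
\phiin(P)=\min_{S\subset P,\ 0<\vol(S)\le\vol(P)/2}\frac{w(S,P\setminus S)}{\vol(S)},
\]
with $\phiin(P)=1$ if $|P|=1$. Volumes are always measured in $G$. We call $P$ an \emph{$\alpha$-expander} if $\phiin(P)\ge\alpha$.

Kannan, Vempala and Vetta \cite{KVV04} proposed inside conductance as the measure of a good cluster. Oveis Gharan and Trevisan asked in addition that each cluster have small outside conductance, and showed that an eigenvalue bound guarantees such a clustering.

\begin{theorem}[Oveis Gharan and Trevisan \cite{OT14}]\label{thm:OT}
Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of the normalized Laplacian. If $\lambda_k>0$, then $V$ has a partition into $j<k$ sets, each with $\phiin=\Omega(\lambda_k/k^2)$ and $\phi=O(j^3\sqrt{\lambda_j})$.
\end{theorem}

(See \cite{SZZ26} for this normalization of $\phiin$.) The theorem supplies ``expander components'' for graphs that consist of a few clusters. A general graph is less orderly. It may contain exponentially many expanders, and a vertex may belong to many of them that otherwise have little in common.

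The defining property of connected components is that each connected subgraph lies inside one of them. We take this as the property to generalize.

\begin{definition}
A set $Q$ \emph{$\delta$-contains} $P$ if $\vol(P\setminus Q)\le\delta\vol(P)$. A family $\cQ$ $\delta$-contains $P$ if one of its members does. The \emph{total volume} of $\cQ$ is $\sum_{Q\in\cQ}\vol(Q)$.
\end{definition}

We prove that in every graph, one family of expanders of linear total volume $\delta$-contains all the $\alpha$-expanders at once. Its members are a robust substitute for connected components, and an average vertex lies in only $O(1)$ of them.

\subsection{Related Works}

\paragraph{Partitions into expanders.}
Every graph can be partitioned into $\alpha$-expanders by cutting an $O(\alpha\log n)$ fraction of the edges; see \cite{KVV04,SW19,BJS26}. The logarithm cannot be removed, so this says nothing when $\alpha$ is constant. Such a partition also makes no promise about a given expander of $G$, which it may cut into many pieces. Moshkovitz and Shapira \cite{MS15} constructed graphs that expand well locally but contain no large expander. Theorem \ref{thm:OT} avoids the logarithm at the price of a dependence on the number of parts. Sun, Zhang and Zhou \cite{SZZ26} recently obtained nearly-linear time algorithms in that setting.

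\paragraph{Finding one expander.}
Zhu, Lattanzi and Mirrokni \cite{ZLM13} recover a cluster whose inside spectral gap exceeds its outside conductance by a logarithmic factor. Makarychev, Makarychev and Vijayaraghavan \cite{MMV12} approximate small-set expansion when the planted set has a constant-factor separation of this kind. Oveis Gharan and Rezaei \cite{OR17}, motivated by overlapping communities, drop the separation. If $G$ has an induced expander on $s$ vertices, they find one on $\Omega(s)$ vertices, losing a factor $\log^2(n/s)$ and a factor exponential in the inverse gap. Peng and Shen \cite{PS26} study testing for an induced expander of linear size.

These results concern a single set. We know of no earlier result that captures all the $\alpha$-expanders of an arbitrary graph, even by polynomially many sets of constant inside conductance.

\paragraph{Covers and containers.}
The sparse covers of Awerbuch and Peleg \cite{AP90} place every ball of radius $\rho$ in a set of radius $O(k\rho)$, with overlap $O(kn^{1/k})$. Graphs of large girth show that a trade-off of this kind is needed for balls. Our result says that expanders need none. The word ``container'' comes from the hypergraph container theorems \cite{BMS15,ST15}, whose proofs are unrelated to ours.

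The closest precedent for our main lemma is in group theory. Gromov and Silberman \cite{Gro03,Sil03} average a Poincar\'e inequality over the overlapping translates of a randomly labelled expander, and obtain a spectral gap for the whole group. Our setting has neither randomness nor symmetry.

\subsection{Our Contributions}

\paragraph{Containers for Expanders}
Our main theorem is the following.

\begin{theorem}\label{thm:main}
Let $\alpha,\delta\in(0,1)$. Every weighted graph has a family of $e^{-O(1/(\alpha\sqrt\delta))}$-expanders, of total volume at most $e^{O(1/\alpha^2+1/\delta)}\vol(V)$, that $\delta$-contains every $\alpha$-expander.
\end{theorem}

In particular, for every $s$, the $\alpha$-expanders of volume at least $s$ are $\delta$-contained in only $O_{\alpha,\delta}(\vol(V)/s)$ expanders. Up to the constant, this is how many there could be if they were pairwise disjoint.

\paragraph{Algorithmic Results}
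The proof of Theorem \ref{thm:main} optimizes over all the expanders of $G$, so it is not efficient. A second argument finds the containers without ever seeing the sets they must contain.

\begin{theorem}[Algorithmic Theorem]\label{thm:alg}
For all $\alpha,\delta\in(0,1)$ there are a constant $C$ and a randomized algorithm with the following guarantee. Given an unweighted graph, it runs in expected time $n^{O(C)}$ and always returns a family of $(1/C)$-expanders, of total volume at most $C\vol(V)$, that $\delta$-contains every $\alpha$-expander.
\end{theorem}

\paragraph{Main Technical Result}
We prove Theorem \ref{thm:main} in a form that also tracks outside conductance, as in \cite{OT14}.

\begin{definition}
A nonempty set $P$ is a \emph{$(\lambda,\eps)$-cluster} if $\phi(P)\le\eps$ and, for all $f:P\to\mathbb R$,
\[
\sum_{\{u,v\}\subseteq P}w(u,v)(f(u)-f(v))^2\ \ge\ \lambda\min_{c\in\mathbb R}\sum_{v\in P}w(v)(f(v)-c)^2 .
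\]
\end{definition}

\begin{theorem}[Existential Theorem]\label{thm:exist}
Let $0<\lambda\le\eps\le1$, $r=\eps/\lambda$ and $\delta\in(0,1)$. There is $C=e^{O(\sqrt{r/\delta})}$ such that for every graph and every $F\subseteq V$ there is a family $\cQ$ with the following properties.
\begin{enumerate}
\item[(i)] Every $Q\in\cQ$ has $\phiin(Q)\ge\lambda/C$ and $\phi(Q)\le C\eps$.
\item[(ii)] The total volume of $\cQ$ is at most $Ce^{O(r)}\vol(F)$.
\item[(iii)] $\cQ$ $\delta$-contains every $(\lambda,\eps)$-cluster that has at least a third of its volume in $F$.
\end{enumerate}
\end{theorem}

Thus, when $\eps=O(\lambda)$ and $\delta$ is fixed, all losses are constant factors, however small $\lambda$ is. By Cheeger's inequality an $\alpha$-expander is an $(\alpha^2/2,1)$-cluster, so Theorem \ref{thm:main} is the case $F=V$, $r=2/\alpha^2$.

One consequence is that nearly disjoint expanders cannot cover a region many times over without creating a much larger expander.

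\begin{corollary}
For every $\alpha$ there is $L$ with the following property. Let $P_1,\dots,P_k$ be $\alpha$-expanders with volumes in $[s,2s]$ and $\vol(P_i\cap P_j)\le\theta s$ for $i\ne j$. If $\sum_i\vol(P_i)\ge L\vol(\bigcup_iP_i)$, then $G$ has an $e^{-O(1/\alpha)}$-expander of volume at least $s/(8\theta)$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:exist} with $F=\bigcup_iP_i$ and $\delta=1/2$. If $L$ is large enough, some $Q\in\cQ$ contains half the volume of each of $t$ of the sets, where $ts\ge16\vol(Q)$. Cauchy--Schwarz gives $(ts/2)^2\le\vol(Q)(2ts+t^2\theta s)\le t^2s^2/8+t^2\theta s\vol(Q)$.
\end{proof}

\subsection{Tightness of Existential Theorem}

The first example shows that the bound $e^{-O(1/\alpha)}$ in Theorem \ref{thm:main} is optimal, even for families of subexponential size. Hence so is the exponent $\sqrt r$ in Theorem \ref{thm:exist}(i).

\begin{example}
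Take a cubic graph of constant conductance on $N$ vertices, and make each vertex the root of a complete binary tree of depth $d$. Here $d$ is large and $N\gg2^d$. Let $P$ consist of one root-to-leaf path from each tree. A cut of $P$ pays one edge for each path that it splits, and pays for the cut it induces on the roots. So $P$ is an $\Omega(1/d)$-expander.

Let $Q$ be a $2^{-d/4}$-expander that $0.1$-contains some such $P$. Only three edges leave each tree, so $Q$ has at most $3\cdot2^{d/4}$ vertices in each tree. A random root-to-leaf path therefore meets $Q$ at depth $d/2$ or more with probability at most $3\cdot2^{-d/4}\le1/4$. For $Q$ to $0.1$-contain a random $P$, this must happen in at least half of the trees, which has probability at most $e^{-N/8}$. So at least $e^{N/8}$ such sets $Q$ are needed.
\end{example}

The second example shows that we cannot take $\delta=0$.

\begin{example}
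For $0\le j\le d$, let level $j$ consist of the pairs of words $(a,b)\in\{0,1\}^{d-j}\times\{1,2,3,4\}^j$. Join $(a0,b)$ and $(a1,b)$ to $(a,bc)$ for every letter $c$, and put a cubic expander on level $0$. The degrees are bounded and $n=\Theta(4^d)$. For a word $b$ of length $d$, the vertices whose second word is a prefix of $b$ form a binary tree whose leaves are level $0$. The union of any two of these trees is an $\Omega(1)$-expander.

Let $V_b$ be the set of vertices whose second word begins with $b$. At most $2^d$ edges leave $V_b$. Given a $\gamma$-expander $Q$, take the longest $b$ with $\vol(Q\cap V_b)>\vol(Q)/2$. Each $Q\cap V_{bc}$ has volume at most $2^d/\gamma$, so $|Q|=O(2^d/\gamma)$. Thus $Q$ fully contains $O(4^d/\gamma^2)$ of the $16^d$ pairs of trees. A family of $\gamma$-expanders that fully contains all the pairs has total volume $\Omega(\gamma^28^d)=\Omega(\gamma^2n^{3/2})$.
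\end{example}

\subsection{Notations}

Logarithms are natural, and $\KL$ denotes relative entropy. For a set $P$, let $p_P$ be the distribution $w(v)/\vol(P)$ on $P$. Then $Q$ $\delta$-contains $P$ exactly when $p_P(V\setminus Q)\le\delta$.

A \emph{fractional set} is a pair $x=(p,q)$. Here $p$ is a probability distribution on $V$, with \emph{height} $h(v)=p(v)/w(v)$, and $q$ is a symmetric function on $V\times V$ with $0\le q(u,v)\le w(u,v)h(u)$. With sums over ordered pairs, put
\[
\phi(x)=1-\sum_{u,v}q(u,v)=\sum_{u,v}\bigl(w(u,v)h(u)-q(u,v)\bigr),\qquad
\cE_x(f)=\frac12\sum_{u,v}q(u,v)(f(u)-f(v))^2 .
\]
We say that $x$ has \emph{gap} $\lambda$ if $\cE_x(f)\ge\lambda\Var_p(f)$ for all $f$. We write $q(S,S')=\sum_{u\in S,v\in S'}q(u,v)$.

A $(\lambda,\eps)$-cluster $P$ gives a fractional set with $p=p_P$ and $q=w/\vol(P)$ on $P\times P$. It has gap $\lambda$ and $\phi(x)=\phi(P)\le\eps$. Fractional sets form a convex set, on which $\phi(x)$ and $\cE_x(f)$ are affine in $x$.

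\subsection{Overview of the Proof}

By linear programming duality, a fractional version of Theorem \ref{thm:exist} reduces to the following task. Given any distribution on clusters, find an expander $Q$ that nearly contains a random cluster with probability $\Omega(\vol(Q)/\vol(F))$.

The obvious approach is to average the clusters and recurse on one side of a sparse cut until none is left. This loses a little at each of $\log n$ levels. We avoid the accumulation by charging the losses to a bounded quantity. Suppose we learn on which side of a suitably chosen cut the random cluster lies. If one random vertex of the cluster did not already tell us this, then we have also learned something about which edges at that vertex the cluster uses. There is only $O(\eps)$ to learn about those edges in total. Lemma \ref{lem:merge} carries out this charging in one step, by minimizing an entropy functional.

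Lemma \ref{lem:round} turns the resulting average into an induced expander. Lemma \ref{lem:sample} then rounds the fractional cover. A union bound over clusters would be too expensive there. We cover short random walks instead, and show that a family of small overlap that covers most walks of a cluster must nearly contain the cluster.

The algorithm applies the same charging to the distribution of all short walks in $G$, which it can compute.

Several ingredients are borrowed. Reweighting a measure to remove correlations is the idea behind correlation rounding \cite{BRS11} and stochastic localization \cite{Eld13,CE22}, and our functional resembles the information bottleneck \cite{TPB99}. Rounding by a window of $\log h$ appears in \cite{OR17}, and the removal of sparse pieces is the standard trimming step \cite{SW19}.

\subsection{Background on Random Walks}

Let $W$ be the lazy random walk on $G$, so $W(u,u)=1/2$ and $W(u,v)=w(u,v)/(2w(u))$ for $v\neq u$. For a $(\lambda,\eps)$-cluster $P$, let $W_P$ be the walk on $P$ that stays put whenever $W$ would leave $P$. It is positive semidefinite on $L^2(p_P)$ and has spectral gap at least $\lambda/2$. With $\kappa(u)=w(u,V\setminus P)/w(u)\le1$, we have
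\begin{equation}\label{eq:compare}
W_P(u,v)\le(1+\kappa(u))\,W(u,v),\qquad \E_{p_P}\kappa\le\eps .
\end{equation}
For a path $\omega=(\omega_0,\dots,\omega_T)$ put $\nu(\omega)=w(\omega_0)\prod_jW(\omega_j,\omega_{j+1})$. Let $\nu_P$ be the law of the stationary $W_P$-walk. We need a variant of the expander Chernoff bound \cite{Gil98}.

\begin{lemma}\label{lem:chernoff}
Let $A,U\subseteq P$ be disjoint, with $p_P(A)\ge\delta$. Under $\nu_P$, the probability that $\omega_0,\omega_T\in U$ and $\omega$ visits $A$ at most $\delta T/8$ times is at most $p_P(U)e^{-\lambda\delta T/16}$.
\end{lemma}

\begin{proof}
Let $\beta=\lambda/2$, and let $Z$ be multiplication by $e^{-\beta\one_A/2}$ on $L^2(p_P)$. For a unit vector $f$ put $g=Zf$ and $s=\langle g,W_Pg\rangle\le\|g\|^2$. We have $\|g\|^2+\beta\|g\one_A\|^2\le1$. Since $p_P(A)(\E g)^2\le2\|g\one_A\|^2+2\Var g$, we also have $\delta\|g\|^2\le3(\|g\one_A\|^2+\Var g)$. Therefore
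\[
s\le\|g\|^2-\beta\Var g\le1-\beta(\|g\one_A\|^2+\Var g)\le1-\beta\delta s/3 .
\]
So $\|ZW_PZ\|\le(1+\beta\delta/3)^{-1}\le e^{-\beta\delta/4}$. By Markov's inequality the probability in question is at most $e^{\beta\delta T/8}\langle\one_U,(ZW_PZ)^T\one_U\rangle\le p_P(U)e^{-\beta\delta T/8}$.
\end{proof}

\section{Proof of Existential Theorem}

In this section, ``cluster'' means $(\lambda,\eps)$-cluster. We first observe that the height of a fractional set varies slowly.

\begin{lemma}\label{lem:height}
For every fractional set $x$, both $\cE_x(\log h)$ and $\frac12\sum_{u,v}q(u,v)|\log h(u)-\log h(v)|$ are at most $\phi(x)$.
\end{lemma}

\begin{proof}
Suppose $q(u,v)>0$ and $t=h(u)/h(v)\ge1$. Both $\log t$ and $\log^2t$ are at most $t-1$, and
\[
q(u,v)(t-1)\le w(u,v)(h(u)-h(v))\le w(u,v)h(u)-q(u,v).
\]
Sum over unordered pairs.
\end{proof}

For a fractional set $x$ define
\[
H(x)=\sum_vp(v)\log\frac1{h(v)},\qquad B(x)=\sum_{u,v}q(u,v)\log\frac{w(u,v)h(u)}{q(u,v)} .
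\]
For an actual set $P$ we have $H=\log\vol(P)$ and $B=0$. For an average of sets, $B$ measures the uncertainty about which edges at a vertex are in use. From $0\le\log t\le t-1$ for $t\ge1$ we get $0\le B(x)\le\phi(x)$. The next lemma is the main step.

\begin{lemma}\label{lem:merge}
Let $x_i=(p_i,q_i)$ be finitely many fractional sets, each with gap $\lambda$ and $\phi(x_i)\le\eps$. For a probability vector $m$ write $x_m=\sum_im_ix_i$. For every positive probability vector $m^0$ there is a probability vector $m$ such that
\begin{enumerate}
\item[(a)] $x_m$ has gap $\lambda/2$, and
\item[(b)] if $m_i>0$, then $\log(m_i/m_i^0)\le\E_{p_i}\log h+H(x_{m^0})+4r$, where $h$ is the height of $x_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function
\[
J(m)=\sum_im_i\log\frac{m_i}{m_i^0}+H(x_m)+\frac4\lambda B(x_m)
\]
is continuous on the simplex. Let $m$ be a minimizer whose support is as small as possible, and write $x_m=(p,q)$. Near $m$, the function $J$ is smooth on the vectors with the same support.

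We begin with (b). Extend $J$ to nonnegative vectors by the same formulas. It is homogeneous of degree one, because the terms $t\log t$ produced by scaling the first two summands cancel. The derivatives $\partial_iJ(m)$ are equal on the support, so by Euler's identity they all equal $J(m)$. The function $(a,b)\mapsto a\log(b/a)$ is concave and homogeneous, so $B$ is superadditive. Hence $\partial_iB(x_m)\ge B(x_i)\ge0$, and
\[
\log\frac{m_i}{m_i^0}-\E_{p_i}\log h\le\partial_iJ(m)=J(m)\le J(m^0)\le H(x_{m^0})+4r .
\]

For (a), draw $i$ from $m$ and then $v$ from $p_i$. Let $g$ be a function of $i$ with mean zero, and replace $m_i$ by $m_i(1+tg(i))$. Then $p(v)$ is multiplied by $1+tf(v)$, where $f=\E[g\mid v]$. Likewise $q(u,v)$ is multiplied by $1+t\gamma(u,v)$ for some symmetric function $\gamma$. The second derivative of $J$ at $t=0$ is
\begin{equation}\label{eq:second}
\E g^2-\E f^2-\frac4\lambda\sum_{u,v}q(u,v)(\gamma(u,v)-f(u))^2 ,
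\end{equation}
and it is nonnegative because $m$ is a minimizer. We have $(\gamma-f(u))^2+(\gamma-f(v))^2\ge\frac12(f(u)-f(v))^2$. By the symmetry of $q$ and $\gamma$, the sum in \eqref{eq:second} is therefore at least $\frac12\cE_{x_m}(f)$. Moreover, every function $f$ satisfies
\begin{equation}\label{eq:average}
\cE_{x_m}(f)=\sum_im_i\cE_{x_i}(f)\ge\lambda\bigl(\E f^2-\E(\E[f\mid i])^2\bigr).
\end{equation}

The operator $g\mapsto\E[\E[g\mid v]\mid i]$ is a positive semidefinite contraction of $L^2(m)$ that fixes the constants. Let $g$ be a unit eigenfunction with mean zero and eigenvalue $\theta$. Then $\E f^2=\theta$ and $\E(\E[f\mid i])^2=\theta^2$. So \eqref{eq:second} and \eqref{eq:average} give
\[
0\le1-\theta-2(\theta-\theta^2)=(1-\theta)(1-2\theta).
\]
Suppose $\theta=1$. Then $g(i)=f(v)$ almost surely, and $\gamma(u,v)=f(u)$ wherever $q(u,v)>0$. It follows that $J$ is affine in $t$, and hence constant. Increasing $t$ until a coordinate vanishes gives a minimizer with smaller support, a contradiction.

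Thus $\theta\le1/2$. The map $g\mapsto\E[g\mid v]$ has norm at most $1/\sqrt2$ on functions of mean zero, and so does its adjoint. That is, $\E(\E[f\mid i])^2\le\frac12\E f^2$ whenever $\E f=0$. Now \eqref{eq:average} gives (a).
\end{proof}

Next we pass from a fractional set to an induced subgraph.

\begin{lemma}\label{lem:round}
Let $x$ have gap $\lambda/2$ and $\phi(x)\le\eps$. Let $0<\eta\le1/4$ and $R=\sqrt{34r/\eta}$. There is a set $Q$ with $p(Q)\ge1-\eta$, $\vol(Q)\le e^{H(x)+3R}$, and
\begin{equation}\label{eq:container}
\phiin(Q)\ge\lambda e^{-6R}/16,\qquad \phi(Q)\le4\eps e^{6R}.
\end{equation}
\end{lemma}

\begin{proof}
Put $z=\E_p\log h=-H(x)$, $d(v)=|\log h(v)-z|$ and $\beta=\eta/17=2r/R^2$. By Lemma \ref{lem:height} and the gap,
\begin{equation}\label{eq:var}
\Var_p(\log h)\le2r ,
\end{equation}
so $p(d>R)\le\beta$. By the same lemma and averaging, there is $t\in[2R,3R]$ such that $U=\{d\le t\}$ satisfies $q(U,V\setminus U)\le\eps$.

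Let $\chi$ be $1$ where $d\le R$, be $0$ where $d\ge2R$, and be linear in $d$ in between. Then $\cE_x(\chi)\le\eps/R^2=\beta\lambda/2$. For $S\subseteq U$, the function $f=\chi\one_S$ has $\cE_x(f)\le q(S,U\setminus S)+\cE_x(\chi)$. Its variance is at least $p(f=1)\,p(f=0)\ge(p(S)-\beta)(1-p(S))$. Hence
\begin{equation}\label{eq:near}
q(S,U\setminus S)\ge\frac\lambda2\bigl(p(S)(1-p(S))-2\beta\bigr).
\end{equation}

Start from $Q=U$. While some $S\subset Q$ has $p(S)\le p(Q)/2$ and $q(S,Q\setminus S)<\lambda p(S)/16$, remove $S$ from $Q$. The removed set $X=U\setminus Q$ always satisfies $q(X,Q)\le\lambda p(X)/16$. By \eqref{eq:near}, $p(X)\le3/4$ then implies $p(X)\le16\beta\le1/4$. One step adds at most $1/2$ to $p(X)$, so by induction $p(X)\le16\beta$ throughout. The final set therefore has $p(Q)\ge1-17\beta$.

On $Q$ we have $e^{z-3R}\le h\le e^{z+3R}$, so $\frac34e^{-z-3R}\le\vol(Q)\le e^{-z+3R}$. For $S\subset Q$,
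\[
e^{z+3R}w(S,Q\setminus S)\ge q(S,Q\setminus S)\ge\frac\lambda{16}e^{z-3R}\min\{\vol(S),\vol(Q\setminus S)\}.
\]
Finally, $e^{z-3R}w(Q,V\setminus Q)\le\phi(x)+q(Q,V\setminus Q)\le2\eps+\lambda/16\le3\eps$. These bounds give \eqref{eq:container}.
\end{proof}

From now on let $\delta_0=\delta/2000$. Given weights $y_Q\ge0$ on subsets of $V$, their \emph{cost} is $\sum_Qy_Q\vol(Q)$. They \emph{cover} $P$ if the sets that $\delta_0$-contain $P$ have total weight at least $1$. We use Lemma \ref{lem:round} with $\eta=\delta_0/4$, so that $R=O(\sqrt{r/\delta})$.

\begin{lemma}\label{lem:frac}
There is $C_0=e^{O(r+R)}$ with the following property. For every nonempty $F\subseteq V$ there are weights of cost at most $C_0\vol(F)$, supported on sets satisfying \eqref{eq:container}, that cover every cluster $P$ with $p_P(F)\ge1/3$.
\end{lemma}

\begin{proof}
Let $m^0$ be any distribution on these clusters, with support $P_1,P_2,\dots$, and put $p_i=p_{P_i}$. By linear programming duality it suffices to find a set $Q$ satisfying \eqref{eq:container} such that the clusters that $Q$ $\delta_0$-contains have $m^0$-mass at least $\vol(Q)/(C_0\vol(F))$.

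We first bound $H(x_{m^0})$. Let $p^0$ and $h^0$ be the distribution and height of $x_{m^0}$, and put $f=-\log(h^0\vol(F))$. Let $a_i$ and $s_i^2$ be the mean and variance of $f$ under $p_i$. By Lemma \ref{lem:height}, $\sum_im_i^0s_i^2\le\cE_{x_{m^0}}(f)/\lambda\le r$. Also $\E_{p^0}[\one_Fe^f]\le1$. Since $f\le e^f$, we have $a_ip_i(F)\le\E_{p_i}[\one_Fe^f]+s_i$, and so $a_i\le3(\E_{p_i}[\one_Fe^f]+s_i)$. Averaging over $i$ gives
\[
H(x_{m^0})\le\log\vol(F)+3+3\sqrt r .
\]

Take $m$ from Lemma \ref{lem:merge}, and let $Q$ be the set that Lemma \ref{lem:round} gives for $x_m$. Draw $i$ from $m$. By Markov's inequality, $Q$ $\delta_0$-contains $P_i$ with probability at least $3/4$. By \eqref{eq:var} and Chebyshev's inequality, $\E_{p_i}\log h\le-H(x_m)+\sqrt{8r}$ with probability at least $3/4$. If both hold, Lemma \ref{lem:merge}(b) gives
\[
m_i^0\ \ge\ m_i\,e^{H(x_m)-H(x_{m^0})-\sqrt{8r}-4r}\ \ge\ m_i\,\frac{\vol(Q)}{\vol(F)}\,e^{-O(r+R)} .
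\]
These indices have $m$-mass at least $1/2$. Summing over them proves the lemma.
\end{proof}

It remains to round the weights without losing a factor that depends on the number of clusters.

\begin{lemma}\label{lem:sample}
Let $y$ be weights of cost $N$, and let $K\ge2$. There are a family $\cQ$ in the support of $y$, of total volume $O\bigl(\frac r\delta\log\frac{Kr}\delta\bigr)N$, and a set $F'$ with $\vol(F')\le N/K$, such that every cluster $P$ covered by $y$ is $\delta$-contained in $\cQ$ or has $p_P(F')\ge1/3$.
\end{lemma}

\begin{proof}
Set
\[
T=\Bigl\lceil\frac c{\lambda\delta}\log\frac{Kr}\delta\Bigr\rceil,\qquad t=400T\eps+4\log(100K),\qquad L=6tK .
\]
Then $t=O(\frac{cr}\delta\log\frac{Kr}\delta)$, so $Le^{-\lambda\delta T/16}\le0.01$ if $c$ is a large enough absolute constant.

Say that $Q$ \emph{holds} a path $\omega=(\omega_0,\dots,\omega_T)$ if $\omega_0,\omega_T\in Q$ and at most $\delta T/8$ entries of $\omega$ lie outside $Q$. Call $\omega$ \emph{heavy} if the sets that hold it have total weight at least $1/2$. The paths starting in $Q$ have $\nu$-mass $\vol(Q)$, so the heavy paths have $\nu$-mass at most $2N$.

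Put each $Q$ in $\cQ$ independently with probability $\min\{1,ty_Q\}$. Call a heavy path \emph{missed} if no member of $\cQ$ holds it. Each heavy path is missed with probability at most $e^{-t/2}$. So, with probability at least $1/3$, the family has total volume at most $3tN$ and the missed paths have $\nu$-mass at most $6Ne^{-t/2}$. Fix such an outcome.

Let $F'$ consist of the vertices that lie in more than $L$ members of $\cQ$, together with the vertices $v$ for which the missed paths starting at $v$ have $\nu$-mass more than $e^{-t/4}w(v)$. Then $\vol(F')\le3tN/L+6Ne^{-t/4}\le N/K$.

Let $P$ be covered by $y$ but not $\delta$-contained in $\cQ$, and draw $\omega$ from $\nu_P$. At least one of the following four events occurs.
\begin{enumerate}
\item \emph{An endpoint of $\omega$ is in $F'$.} This has probability at most $2p_P(F')$.

\item \emph{The path is not heavy.} A set that $\delta_0$-contains $P$ fails to hold $\omega$ with probability at most $2\delta_0+8\delta_0/\delta\le0.005$. These sets have total weight at least $1$. By Markov's inequality the event has probability at most $0.01$.

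\item \emph{The path is missed and $\omega_0\notin F'$.} With probability at least $0.99$ we have $\sum_{j<T}\kappa(\omega_j)\le100T\eps$. By \eqref{eq:compare}, such paths satisfy $\nu_P(\omega)\le e^{100T\eps}\nu(\omega)/\vol(P)$. So the event has probability at most $0.01+e^{100T\eps-t/4}\le0.02$.

\item \emph{Some $Q\in\cQ$ holds $\omega$, and $\omega_0,\omega_T\notin F'$.} Apply Lemma \ref{lem:chernoff} with $A=P\setminus Q$ and $U=(P\cap Q)\setminus F'$. The event has probability at most
\[
\sum_{Q\in\cQ}p_P(Q\setminus F')\,e^{-\lambda\delta T/16}\le Le^{-\lambda\delta T/16}\le0.01 .
\]
\end{enumerate}
Hence $2p_P(F')\ge0.96$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
Let $F_0=F$. While $F_j\ne\emptyset$, apply Lemma \ref{lem:frac} to $F_j$, and then Lemma \ref{lem:sample} with $K=2C_0$. This gives a family $\cQ_j$ of total volume $e^{O(r+R)}\vol(F_j)$, and a set $F_{j+1}$ with $\vol(F_{j+1})\le\vol(F_j)/2$. A cluster with $p_P(F_j)\ge1/3$ is $\delta$-contained in $\cQ_j$ or has $p_P(F_{j+1})\ge1/3$. Eventually $F_j$ is empty, so $\bigcup_j\cQ_j$ satisfies (iii). Property (i) is \eqref{eq:container}, and (ii) follows by summing a geometric series.
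\end{proof}

\section{Proof of Algorithmic Theorem}

In this section $G$ is unweighted, $\lambda=\alpha^2/2$ and $\eps=1$. Constants may depend on $\alpha$ and $\delta$. We prove the following substitute for Lemma \ref{lem:frac}.

\begin{proposition}\label{prop:alg}
There is a constant $C'\geq 1$ for which the following can be done in polynomial time. Given a nonempty $F\subseteq V$, find weights $y$ on $(1/C')$-expanders, of cost at most $C'\vol(F)$, and a set $F''$ with $\vol(F'')\le\vol(F)/4$, such that every $\alpha$-expander $P$ with $p_P(F)\ge1/3$ is covered by $y$ or has $p_P(F'')\ge1/3$.
\end{proposition}

This implies Theorem \ref{thm:alg}. Apply Lemma \ref{lem:sample} to $y$ with $K=4C'$. The paths in its proof have constant length, so we can list them, resample until the outcome is good, and compute $F'$. Then continue with $F'\cup F''$ in place of $F$, as in the proof of Theorem \ref{thm:exist}. Starting from $F=V$, there are $O(\log n)$ rounds.

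The rest of the section proves the proposition. We begin with a subroutine that finds either a container or a sparse cut.

\begin{lemma}\label{lem:dichotomy}
Let $\tau,\xi\in(0,1/4]$. Given a fractional set with positive height, one can find in polynomial time either
\begin{enumerate}
\item[(a)] a set $S$ with $\tau\le p(S)\le1-\tau$ and $q(S,V\setminus S)\le\xi$, or
\item[(b)] a set $Q$ with $p(Q)\ge1-\tau$, $\max_Qh\le e^{6/\xi}/\vol(Q)$ and $\phiin(Q)\ge\xi^2e^{-6/\xi}/36$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z$ be a median of $\log h$ under $p$. By Lemma \ref{lem:height} there are $a\in[z-3/\xi,z]$ and $b\in[z,z+3/\xi]$ such that $\{\log h<a\}$ and $\{\log h>b\}$ each have $q$-boundary at most $\xi/3$. Remove these two sets in turn from $Q=V$. Then run Spectral Partitioning on $Q$, with edge weights $q$ and vertex weights $p$. As long as it finds a set $S$ with $0<p(S)\le p(Q)/2$ and $q(S,Q\setminus S)\le\xi p(S)/3$, remove $S$ and repeat.

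Each removal takes away mass at most $1/2$. If the removed mass ever reaches $\tau$, the removed set at that moment satisfies (a). Otherwise Cheeger's inequality gives $q(S,Q\setminus S)\ge\frac{\xi^2}{36}\min\{p(S),p(Q\setminus S)\}$ for all $S\subset Q$. The height varies by a factor of at most $e^{6/\xi}$ on $Q$, and (b) follows as in Lemma \ref{lem:round}.
\end{proof}

\paragraph{Enlarging a set.}
Put $\delta_1=\delta_0/16$, and choose an integer $s$ with $4(1-\lambda/2)^{2s}\le\delta_1^3$. For $A\subseteq V$ let $A^+=\{W^s\one_A\ge2^{-s-1}\delta_1\}$. Then $\vol(A^+)\le C_1\vol(A)$ with $C_1=2^{s+1}/\delta_1$. For every $\alpha$-expander $P$,
\begin{equation}\label{eq:enlarge}
p_P(A)\ge\delta_1\quad\Longrightarrow\quad p_P(A^+)\ge1-\delta_1 .
\end{equation}
Indeed, Chebyshev's inequality gives $W_P^s\one_{A\cap P}\ge\delta_1/2$ outside a set of $p_P$-mass $\delta_1$, and $W_P\le2W$ entrywise by \eqref{eq:compare}.

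\paragraph{Parameters.}
Let $\ell=\lceil256/\lambda\rceil$. Choose a rational $\tau\in(0,1/4]$ so small that
\begin{equation}\label{eq:tau}
12\ell C_1^2\sqrt\tau\le1/4\qquad\text{and}\qquad 8\ell/\log(1/\tau)\le\delta_0/8 .
\end{equation}
Then put $I=\lceil4/\tau^2\rceil$, $M=\ell2^\ell I$, $\xi=\tau/(4M\ell)$ and $D=\lceil2^{13}\tau^{-3}\log n\rceil$. Only $D$ depends on $n$.

\paragraph{States.}
Let $\Omega$ be the set of paths $\omega=(\omega_0,\dots,\omega_{\ell-1})$ with $\nu(\omega)>0$. We also regard each vertex as an \emph{idle} path with a single entry. A \emph{state} is a probability distribution $m$ on $\Omega$ together with the idle paths.

Given a state, draw $\omega$ from $m$ and let $v$ be a uniformly random entry of $\omega$. Let $p$ be the law of $v$, and let $h(v)=p(v)/w(v)$. For $f:V\to\mathbb R$, let $\bar f(\omega)$ be the average of $f$ over the entries of $\omega$, and put
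\[
\tilde f(v)=\E[\bar f(\omega)\mid v]-\E_pf .
\]

To define the initial state, let $a=(\mathrm{Id}-W/2)^{-1}\bigl(\one_{F^+}+\vol(F^+)/\vol(V)\bigr)$. Then $Wa\le2a$ and $\sum_vw(v)a(v)=4\vol(F^+)$. Set $m_0(\omega)=\nu(\omega)a(\omega_0)/(4\vol(F^+))$ on $\Omega$. By reversibility, its vertex distribution $p_0$ satisfies
\begin{equation}\label{eq:p0}
\frac{w(v)a(v)}{4\ell\vol(F^+)}\le p_0(v)\le\frac{2^\ell w(v)a(v)}{4\vol(F^+)} .
\end{equation}

The algorithm does not split a state along a sparse cut directly. It first moves the cut to an approximate fixed point. Let $\clip$ denote truncation to $[-1,1]$.

\begin{lemma}\label{lem:fixed}
Suppose $\tau\le p(S)\le1-\tau$, and the paths that meet both $S$ and $V\setminus S$ have $m$-mass at most $\tau/2$. In time polynomial in the size of the input and in $1/\min p$, one can find $f:V\to[-1,1]$, with values that are multiples of $1/(32D)$, such that
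\[
\|f-\clip(2\tilde f)\|_\infty\le1/D\qquad\text{and}\qquad\E_p\tilde f^2\ge(\tau/16)^2 .
\]
\end{lemma}

\begin{proof}
Norms and inner products are those of $L^2(p)$. The map $f\mapsto\tilde f$ is self-adjoint, and $\langle f,\tilde f\rangle=\Var_m(\bar f)$. Let $\Gamma(f)=2\Var_m(\bar f)-\|f\|^2$. Start from $f=\one_S-p(S)$. Then $\|f\|^2\ge\tau/2$ and $\Var_m(\bar f)\ge\|f\|^2-\tau/8$, so $\Gamma(f)\ge\tau/4$.

Repeatedly replace $f$ by $f'=\clip(2\tilde f)$. Variance is convex, and $f'$ is the projection of $2\tilde f$ onto $[-1,1]^V$. Hence
\[
\Gamma(f')-\Gamma(f)\ge\|f-2\tilde f\|^2-\|f'-2\tilde f\|^2\ge\|f-f'\|^2 .
\]
As $\Gamma\le2$, within $8D^2/\min p$ steps we reach an $f$ with $\|f-f'\|_\infty\le1/(2D)$. It satisfies $\|\tilde f\|\ge\langle f,\tilde f\rangle\ge\Gamma(f)/2\ge\tau/8$. Rounding $f$ changes $\tilde f$ by at most $1/(16D)\le\tau/16$ at each vertex, and both bounds follow.
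\end{proof}

\paragraph{The algorithm.}
We grow a tree of states from the root $m_0$. A node with state $m$ is processed by the first applicable rule below. For $\omega\in\Omega$ write
\[
\hat m(\omega)=\min\bigl\{m(\omega),\ M\nu(\omega)\min_jh(\omega_j)\bigr\}.
\]
\begin{enumerate}
\item \textbf{Abort.} If the branch has made $D$ splits or $I$ releases, the node is a leaf, labelled $Q=\emptyset$.

\item \textbf{Release.} If $\sum_{\omega\in\Omega}(m(\omega)-\hat m(\omega))>\tau/4$, the node has one child. It is obtained by lowering $m$ to $\hat m$ on $\Omega$, and dividing the mass taken from each path equally among the idle paths at its $\ell$ entries. This does not change $p$.

\item \textbf{Stop.} For $u\ne v$, let $q(u,v)$ be $\frac1{M\ell}\sum_{\omega\in\Omega}\hat m(\omega)\cdot\#\{j:\{\omega_j,\omega_{j+1}\}=\{u,v\}\}$. Apply Lemma \ref{lem:dichotomy} to $(p,q)$. If it returns $Q$, the node is a leaf labelled $Q$.

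\item \textbf{Split.} Otherwise it returns $S$. Take $f$ from Lemma \ref{lem:fixed}, and put $g_\omega=(\bar f(\omega)-\E_pf)/4$. The node has the two children $m_\pm(\omega)=m(\omega)(1\pm g_\omega)$.
\end{enumerate}

These steps are well defined. The paths whose $j$th step crosses $\{u,v\}$ have $\nu$-mass $w(u,v)$, so $q(u,v)\le w(u,v)h(u)$ and $(p,q)$ is a fractional set. In step 4, the paths that cross the cut have $m$-mass at most $\tau/4+M\ell\xi=\tau/2$.

A split multiplies $p(v)$ by $1\pm g_v$, where $g_v=\tilde f(v)/4$. Both $|g_\omega|$ and $|g_v|$ are at most $1/2$. So $\min p\ge2^{-D}\min p_0=n^{-O(1)}$ at every node. The tree has depth $O(\log n)$, and a step multiplies bit lengths by at most a constant, up to an additive polynomial term. The whole tree is therefore built in polynomial time.

For a leaf $Y$, let $Q_Y$ be its label and $p_Y$ its vertex distribution. Let $\mu$ be the law of the leaf reached by tossing a fair coin at each split.

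\begin{claim}\label{cl:typical}
$\E_{Y\sim\mu}\,p_Y(V\setminus Q_Y)\le3\tau$.
\end{claim}

\begin{proof}
A split lowers the Shannon entropy of $p$ by at least $\E_pg_v^2/2\ge2^{-13}\tau^2$ in expectation, and a release does not change it. So the expected number of splits is at most $2^{13}\tau^{-2}\log n$. A split preserves the idle mass in expectation, and a release raises it by more than $\tau/4$. So the expected number of releases is at most $4/\tau$. By Markov's inequality the branch aborts with probability at most $2\tau$. At every other leaf, $p_Y(Q_Y)\ge1-\tau$.
\end{proof}

We compare two other ways of descending the tree. For a vertex $v$, let $\mu_v$ be the law of the leaf when the child $m_\pm$ is chosen with probability $(1\pm g_v)/2$. Then
\begin{equation}\label{eq:bayes}
\mu_v(Y)=\mu(Y)\,p_Y(v)/p_0(v).
\end{equation}
For an $\alpha$-expander $P$, define $\mu_P$ in the same way from $g_P=(\E_{p_P}f-\E_pf)/4\in[-1/2,1/2]$. The next claim says that $P$ and its typical vertices descend in similar ways, with a bound that does not grow with the depth.

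\begin{claim}\label{cl:kl}
For every $\alpha$-expander $P$, we have $\E_{v\sim p_P}\KL(\mu_P\|\mu_v)\le3\ell$.
\end{claim}

\begin{proof}
In this proof $\omega\sim\nu_P$ and $v\sim p_P$. By \eqref{eq:compare}, $\nu_P(\omega)\le2^\ell\nu(\omega)/\vol(P)$. To each state attach the potential
\[
\Psi=\KL(\nu_P\|m)-\KL(p_P\|p).
\]
It is finite, because every state is positive on $\Omega$. It is nonnegative by the data processing inequality, because taking a random entry maps $\nu_P$ to $p_P$ and $m$ to $p$. At the root, \eqref{eq:p0} gives
\[
\Psi\le2\ell\log2+\E\log a(v)-\E\log a(\omega_0)=2\ell\log2 .
\]
A release increases $\Psi$ by
\[
\E\log\frac{m(\omega)}{\hat m(\omega)}
\le\sum_\omega\nu_P(\omega)\sum_j\frac{m(\omega)}{M\nu(\omega)h(\omega_j)}
\le\frac{2^\ell}{M\vol(P)}\sum_{u\in P}\frac{\ell\,p(u)}{h(u)}=\frac1I .
\]

Now consider a split. Let $d(b,b')$ be the relative entropy between coins with heads probabilities $(1+b)/2$ and $(1+b')/2$. For $|b|,|b'|\le1/2$ we have $\frac12(b-b')^2\le d(b,b')\le2(b-b')^2$. If the child is chosen as in $\mu_P$, the expected change of $\Psi$ is exactly
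\[
\E\,d(g_P,g_\omega)-\E\,d(g_P,g_v).
\]
Since $W_P$ has gap $\lambda/2$, we have $\Var_{\nu_P}(\bar f)\le\frac4{\lambda\ell}\Var_{p_P}(f)$. Since $f(v)$ is within $1/D$ of $\clip(8g_v)$,
\[
\Var_{p_P}(f)\le\E\bigl(f(v)-\clip(8g_P)\bigr)^2\le128\,\E(g_v-g_P)^2+2/D^2 .
\]
Using $\lambda\ell\ge256$, we get
\[
\E\,d(g_P,g_\omega)\le\frac{\Var_{p_P}(f)}{2\lambda\ell}\le\frac12\,\E\,d(g_P,g_v)+\frac1D .
\]
So a split changes $\Psi$ by at most $1/D-\frac12\E\,d(g_P,g_v)$ in expectation.

By the chain rule, $\KL(\mu_P\|\mu_v)$ is the expected sum of $d(g_P,g_v)$ along a branch drawn from $\mu_P$. A branch has at most $D$ splits and $I$ releases. Summing the changes of $\Psi$ gives
\[
0\le2\ell\log2+2-\tfrac12\,\E\KL(\mu_P\|\mu_v),
\]
and the claim follows because $\ell\ge256$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:alg}]
For each leaf $Y$ with $Q_Y\neq\emptyset$, give $Q_Y$ the weight
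\[
y_Y=8\ell\,e^{32\ell+6/\xi}\,\mu(Y)\,\frac{\vol(F^+)}{\vol(Q_Y)},
\]
adding the weights of leaves with the same label. These sets have constant inside conductance by Lemma \ref{lem:dichotomy}, and the cost is $O(\vol(F))$.

Let $X=\{v\in F^+:\mu_v(v\notin Q_Y)>\sqrt\tau\}$ and $F''=X^+$. By \eqref{eq:bayes} and Claim \ref{cl:typical}, $p_0(X)\le3\sqrt\tau$. As $a\ge1$ on $F^+$, \eqref{eq:p0} gives $\vol(X)\le12\ell\sqrt\tau\vol(F^+)$. So $\vol(F'')\le\vol(F)/4$ by \eqref{eq:tau}.

Let $P$ be an $\alpha$-expander with $p_P(F)\ge1/3$ and $p_P(F'')<1/3$. We must show that $y$ covers $P$. By \eqref{eq:enlarge}, $p_P(F^+)\ge1-\delta_1$ and $p_P(X)<\delta_1$.

An event of $\mu_v$-probability at most $\sqrt\tau$ has $\mu_P$-probability at most $(\KL(\mu_P\|\mu_v)+1)/\log(1/\sqrt\tau)$. Apply this to the event $v\notin Q_Y$, for each $v\in F^+\setminus X$. Claim \ref{cl:kl} and \eqref{eq:tau} give
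\[
\E_{Y\sim\mu_P}\,p_P(V\setminus Q_Y)\le2\delta_1+\frac{8\ell}{\log(1/\tau)}\le\frac{\delta_0}4 .
\]
So $Q_Y$ $\delta_0$-contains $P$ with $\mu_P$-probability at least $3/4$.

The negative part of $\log(\mu_P/\mu_v)$ has $\mu_P$-expectation at most $1$. So Claim \ref{cl:kl} also gives
\[
\E_{Y\sim\mu_P}\,\E_{v\sim p_P}\max\Bigl\{0,\log\frac{\mu_P(Y)}{\mu_v(Y)}\Bigr\}\le4\ell ,
\]
and the inner expectation is at most $16\ell$ with $\mu_P$-probability at least $3/4$.

Consider a leaf $Y$ with both properties. Since $p_P(F^+\cap Q_Y)\ge1/2$, some $v\in F^+\cap Q_Y$ has $\mu_P(Y)\le e^{32\ell}\mu_v(Y)$. By \eqref{eq:bayes}, \eqref{eq:p0} and Lemma \ref{lem:dichotomy}(b),
\[
\mu_P(Y)\le e^{32\ell}\mu(Y)\cdot\frac{e^{6/\xi}}{\vol(Q_Y)}\cdot4\ell\vol(F^+)=\frac{y_Y}2 .
\]
These leaves have $\mu_P$-mass at least $1/2$, so their total weight is at least $1$. Thus $y$ covers $P$. This proves the proposition, and with it Theorem \ref{thm:alg}.
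\end{proof}

\section{Concluding Remarks}

Theorem \ref{thm:OT} describes a graph by a few expanders when an eigenvalue is large. We have shown that if the expanders may overlap a bounded number of times on average, then every graph has a description that accounts for all of its well-connected parts. Three questions remain.

First, our bound on the overlap is an average. Can the family be chosen so that \emph{every} vertex lies in $O_{\alpha,\delta}(1)$ members?

Second, the loss $e^{O(\sqrt r)}$ in inside conductance is optimal, but we do not know whether the factor $e^{O(r)}$ in the total volume is needed.

Third, Theorem \ref{thm:alg} is only a theoretical guarantee. Its constants are much worse than those of Theorem \ref{thm:main}, and the exponent of its running time depends on $\alpha$ and $\delta$. It would be interesting to match Theorem \ref{thm:exist} by an algorithm for weighted graphs, ideally one that runs in nearly-linear time.

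\begin{thebibliography}{MMV12}\small
\bibitem[AP90]{AP90} B. Awerbuch and D. Peleg. Sparse partitions. FOCS, 1990.
\bibitem[BJS26]{BJS26} N. Bansal, A. Jambulapati and T. Saranurak. Expander decomposition with almost optimal overhead. arXiv:2602.15015, 2026.
\bibitem[BMS15]{BMS15} J. Balogh, R. Morris and W. Samotij. Independent sets in hypergraphs. J. Amer. Math. Soc. 28, 2015.
\bibitem[BRS11]{BRS11} B. Barak, P. Raghavendra and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS, 2011.
\bibitem[CE22]{CE22} Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. FOCS, 2022.
\bibitem[Eld13]{Eld13} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geom. Funct. Anal. 23, 2013.
\bibitem[Gil98]{Gil98} D. Gillman. A Chernoff bound for random walks on expander graphs. SIAM J. Comput. 27, 1998.
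\bibitem[Gro03]{Gro03} M. Gromov. Random walk in random groups. Geom. Funct. Anal. 13, 2003.
\bibitem[KVV04]{KVV04} R. Kannan, S. Vempala and A. Vetta. On clusterings: good, bad and spectral. J. ACM 51, 2004.
\bibitem[MMV12]{MMV12} K. Makarychev, Y. Makarychev and A. Vijayaraghavan. Approximation algorithms for semi-random graph partitioning problems. arXiv:1205.2234, 2012.
\bibitem[MS15]{MS15} G. Moshkovitz and A. Shapira. Decomposing a graph into expanding subgraphs. arXiv:1502.00409, 2015.
\bibitem[OR17]{OR17} S. Oveis Gharan and A. Rezaei. Approximation algorithms for finding maximum induced expanders. SODA, 2017. arXiv:1511.02786.
\bibitem[OT14]{OT14} S. Oveis Gharan and L. Trevisan. Partitioning into expanders. SODA, 2014. arXiv:1309.3223.
\bibitem[PS26]{PS26} P. Peng and R. Shen. Testing for a large induced expander: sublinear algorithms and query lower bounds. arXiv:2611.04766, 2026.
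\bibitem[Sil03]{Sil03} L. Silberman. Addendum to ``Random walk in random groups'' by M. Gromov. Geom. Funct. Anal. 13, 2003.
\bibitem[ST15]{ST15} D. Saxton and A. Thomason. Hypergraph containers. Invent. Math. 201, 2015.
\bibitem[SW19]{SW19} T. Saranurak and D. Wang. Expander decomposition and pruning: faster, stronger, and simpler. SODA, 2019. arXiv:1812.08958.
\bibitem[SZZ26]{SZZ26} H. Sun, Y. Zhang and Y. Zhou. Faster cluster decomposition with stronger bi-criteria guarantee. arXiv:2611.06008, 2026.
\bibitem[TPB99]{TPB99} N. Tishby, F. Pereira and W. Bialek. The information bottleneck method. Allerton Conference, 1999.
\bibitem[ZLM13]{ZLM13} Z. A. Zhu, S. Lattanzi and V. Mirrokni. A local algorithm for finding well-connected clusters. ICML, 2013.
\end{thebibliography}

\end{document}
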